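# Beyond 3-profiles: Optimal Sketches for the Induced Subgraph Counts of Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory is needed to estimate the $k$-profile of a graph, the vector of its induced $k$-vertex subgraph counts, when the edges arrive as a stream. Only three patterns on three or more vertices can even be detected in truly subquadratic space: the wedge $P_3$, its complement, and the path $P_4$. We show that all three can be *counted* within a factor $1\pm\epsilon$ on every $n$-vertex graph, and we determine the one-pass space up to polylogarithmic factors. It is $n/\epsilon$ for the wedge and its complement, and $n^{4/3}/\epsilon^{2/3}$ for $P_4$. A second pass lowers all three to $\tilde O(n/\epsilon^{2/3})$.

The same linear sketches estimate the whole profile. For every fixed $k$, two passes and $\tilde O(n/\epsilon^{2/3})$ bits give the density $d_H$ of every $k$-vertex pattern with error at most $\epsilon\sqrt{d_Hd_{P_4}}$. This space is optimal for any constant number of passes. The algorithms rest on a structural theorem: the neighborhoods of a graph with $t$ induced copies of $P_4$ are joined by a spanning tree of total Hamming length $\tilde O(n+n^{2/3}t^{1/3})$.

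**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Graph Algorithms

**Keywords:** $k$-profiles; Induced Subgraphs; Linear Sketches; Graph Streams; Lower Bounds

## 1. Introduction

Let $G$ be a simple graph on $V=\{1,\dots,n\}$. For a pattern $H$ on $k$ vertices, let $n_H$ be the number of $k$-sets that induce $H$, and let $d_H=n_H/n^k$ be its density. These counts form the $k$-profile of $G$. For $k=3$, the entries $n_0,\dots,n_3$ count the triples with $0,\dots,3$ edges. A hexagon, for instance, has profile $[2,12,6,0]$. We write $P_3$ for the wedge, $\bar P_3$ for its complement, and $P_4$ for the path on four vertices.

Elenberg, Shanmugam, Borokhovich and Dimakis [7] proposed estimating the 3-profile from a sparse random subgraph, with the aim of approximating each entry within a multiplicative factor. Their theorem bounds the error by $12\epsilon\binom n3$, provided that no edge lies in too large a share of the subgraphs. They left larger $k$ for future work. The question behind their paper is which entries of a profile can be estimated multiplicatively from a small summary of an *arbitrary* graph, and how small that summary can be.

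We answer this question for graph streams. Our algorithms allow insertions and deletions in any order. Each pass computes a linear function of the edges, so the edges may also be split among machines, with one round of communication per pass. Our lower bounds hold even without deletions. Throughout, $k\ge3$ is fixed, constants may depend on $k$, and a tilde hides powers of $\log n$.

**Contributions:** Our first result is the following classification. It gives the number of bits needed to estimate $n_H$ within a factor $1\pm\epsilon$, for $1/n\le\epsilon\le\epsilon_0$ and a small constant $\epsilon_0$.

| Pattern $H$ | One pass | Any constant number $\ge2$ of passes |
|---|---|---|
| $P_3$, $\bar P_3$ | $\tilde\Theta(n/\epsilon)$ | $\tilde O(n/\epsilon^{2/3})$ and $\Omega(n)$ |
| $P_4$ | $\tilde\Theta(n^{4/3}/\epsilon^{2/3})$ | $\tilde O(n/\epsilon^{2/3})$ and $\Omega(n)$ |
| every other $H$ | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^2)$ |

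The last row follows from the detection lower bound of Shih et al. [21]. We prove the first two. We know of no earlier algorithm that approximates any of these three counts in truly subquadratic space on all graphs. Detecting $P_4$ takes only $\tilde O(n)$ bits in one pass [15, 19], so the table separates counting from detection, as well as one pass from two.

Our second result concerns the entire profile. In the space shown for $P_4$, we estimate every $d_H$ with error at most $\epsilon\sqrt{d_Hd_{P_4}}$. Every pattern that is at least as dense as $P_4$ is therefore estimated multiplicatively, whatever its size or shape. We prove that the space is optimal for this guarantee, both in one pass and in several. A similar guarantee holds for the local and ego profiles of [7].

Both results come from one tradeoff. When induced paths are rare, many vertices must be sampled to count them. But the graph is then compressible, so the neighborhoods of many vertices fit into a small sketch. We prove a sharp bound on this compressibility. It exactly offsets the variance of a suitable two-pass estimator.

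## 2. Related Work

**Graph Sub-Sampling:** Triangle sparsifiers [22] were extended to 3-profiles in [7] and to 4-profiles in [8]. These guarantees depend on how the subgraphs overlap. Kapralov et al. [14] ruled out sparsifiers that preserve the cuts of induced motifs. Klusowski and Wu [16] studied the sampling of vertices together with their neighborhoods, and introduced negative weights to reduce variance. Our one-pass estimator is theirs. Our two-pass estimator carries their cancellation one order further.

**Counting in Streams:** Many streaming algorithms count subgraphs in space that depends on the numbers of edges and copies [9, 11, 13, 17]. Such bounds become quadratic or worse on dense graphs with few copies. They also mostly concern non-induced copies. An induced count is a signed sum of non-induced counts, so relative error does not carry over.

**Detection and Reconstruction:** Kari et al. [15] showed that $P_3$, $\bar P_3$ and $P_4$ are exactly the patterns detectable from one $O(\log n)$-bit message per vertex. Shih et al. [21] proved that detecting any other pattern on at least three vertices takes $\tilde\Omega(n^2)$ bits, even with polylogarithmically many passes. Following the graph sketches of [1], Montealegre et al. [19] reconstructed graphs of small hereditary classes from linear fingerprints by exhaustive search. Our decoder runs in polynomial time and handles graphs that contain many copies of the pattern.

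**Graphs with Few Induced Paths:** We use Seinsche's theorem on $P_4$-free graphs [20], and a five-vertex observation familiar from the work of Jamison and Olariu [10]. Alon and Fox [2] proved a polynomial removal lemma for $P_4$. Our application needs a bound on description length with the exact exponent. The passage from packing bounds to light spanning trees goes back to Chazelle and Welzl [5], and such trees were used to represent matrices in [4].

**Lower Bounds:** Our one-pass bounds combine disjoint blocks, as in lower bounds for cut sketches [3], with the Hadamard reconstruction of Dwork and Yekhanin [6].

## 3. Unbiased $k$-profile Estimation

Let $A$ be the adjacency matrix of $G$. Choose $S\subseteq V$ by keeping each vertex independently with probability $q$, and let $B$ be $A$ with the columns outside $S$ set to zero. Thus $B$ reveals every pair that meets $S$.

Put $\xi_v=\mathbf 1[v\in S]/q$. For a $k$-set $Q$, let $e_j$ be the $j$th elementary symmetric polynomial in $(\xi_v)_{v\in Q}$. Define two weights,

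$$
w_1(Q)=e_{k-1}-(k-1)e_k,\qquad
w_2(Q)=e_{k-2}-(k-2)e_{k-1}+\binom{k-1}{2}e_k .
$$

For $\ell\in\{1,2\}$ and a family $\mathcal H$ of $k$-sets, let

$$
X^{(\ell)}=n^{-k}\sum_{Q\in\mathcal H}w_\ell(Q). \tag{1}
$$

**Lemma 1.** *Let $k>\ell$ and $d=|\mathcal H|/n^k$. Then $\mathbb E X^{(\ell)}=d$, and $X^{(\ell)}=d$ when $q=1$. If $qn\ge1$, then*

$$\operatorname{Var}X^{(\ell)}\le c_k\,d\,(qn)^{-\ell-1},\qquad c_k=k^42^k.$$

*Proof.* Write $\eta_T=\prod_{v\in T}(\xi_v-1)$. Expanding each product in $e_j$ gives

$$e_j=\sum_{T\subseteq Q}\binom{k-|T|}{k-j}\eta_T .$$

Hence $w_\ell(Q)=\sum_{T\subseteq Q}g_\ell(|T|)\,\eta_T$, where

$$g_1(i)=1-i,\qquad g_2(i)=\tfrac12(i-1)(i-2).$$

Note that $g_\ell(0)=1$ and that $g_\ell$ vanishes at $1,\dots,\ell$. If $m_T$ is the number of members of $\mathcal H$ containing $T$, then

$$X^{(\ell)}=d+n^{-k}\sum_{|T|>\ell}g_\ell(|T|)\,m_T\,\eta_T .$$

For nonempty $T$, the variables $\eta_T$ are uncorrelated, with mean zero and variance $((1-q)/q)^{|T|}$. Also $m_T\le n^{k-|T|}$ and $\sum_{|T|=i}m_T=\binom ki|\mathcal H|$. Therefore

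$$\operatorname{Var}X^{(\ell)}\le d\sum_{i=\ell+1}^k g_\ell(i)^2\binom ki(qn)^{-i}\le c_k\,d\,(qn)^{-\ell-1}.\qquad\square$$

Take $\mathcal H$ to be the family of induced copies of $H$. The weight $w_\ell(Q)$ vanishes unless $|Q\setminus S|\le\ell$. This has two consequences.

- The estimator $X^{(1)}$ is determined by $B$.
- Each term of $X^{(2)}$ depends on at most one pair that $B$ does not reveal. So $X^{(2)}$ is an affine function of $A$ whose coefficients are determined by $B$. Once $B$ is known, a second pass evaluates it exactly with one counter.

These estimators give our main theorem.

**Theorem 1** (Sketching the $k$-profile). *Let $0<\epsilon<1$. In each setting below there is a polynomial-time streaming algorithm that, on every graph and with probability at least $1-1/n$, outputs numbers $X_H$ with*

$$|X_H-d_H|\le\epsilon\sqrt{d_H\,\delta}\qquad\text{for all $k$-vertex patterns }H. \tag{2}$$

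- *(a) Two passes, $\tilde O(n/\epsilon^{2/3})$ bits, and $\delta=d_{P_4}$.*
- *(b) One pass, $\tilde O(n^{4/3}/\epsilon^{2/3})$ bits, and $\delta=d_{P_4}$.*
- *(c) One pass, $\tilde O(n/\epsilon)$ bits, and $\delta=\min\{d_{P_3},d_{\bar P_3}\}$.*

The proof is in Section 4. Every $P_4$ contains an induced $P_3$ and an induced $\bar P_3$, so $d_{P_4}\le\min\{d_{P_3},d_{\bar P_3}\}$. Theorem 1 therefore gives all the upper bounds in the first two rows of the table.

The difficulty is that $B$ may have far too many nonzero entries to store. For a $0/1$ matrix $M$, let $\tau(M)$ be the minimum weight of a spanning tree on its rows, where an edge weighs the Hamming distance between its ends. One row and the differences along the tree describe an $n\times n$ matrix in $O((n+\tau(M))\log n)$ bits.

**Theorem 2** (Few induced paths force compressibility). *Let $F\in\{P_3,\bar P_3,P_4\}$ have $f$ vertices. Every graph satisfies*

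$$\tau(A)=O\!\left(\big(n+n^2d_F^{1/(f-1)}\big)\log^2n\right).$$

The proof is in the appendix. The exponent is sharp. There are $2^{\Omega(nD)}$ disjoint unions of $n/D$ graphs on $D\ge2$ vertices, and each has $d_{P_f}\le(D/n)^{f-1}$. In particular, for $t\le n^4$, the number of graphs with at most $t$ induced copies of $P_4$ is $2^{\tilde\Theta(n+n^{2/3}t^{1/3})}$.

The two bounds fit together as follows. By Lemma 1, the two-pass estimator needs about $(\epsilon^2d_{P_4})^{-1/3}$ sampled vertices. By Theorem 2, each sampled column costs about $1+n\,d_{P_4}^{1/3}$ bits. The powers of the unknown density cancel.

## 4. Distributed $k$-profile Calculation

### 4.1 Recovering the Sample

The light spanning tree is not known while the edges are being read. We therefore need a sketch that works for whichever tree turns out to be light. We use two standard facts over a prime field $\mathbb F$ with more than $n$ elements.

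- A vector $c\in\mathbb F^n$ with at most $b$ nonzero entries is determined by its power sums $\sum_y c_yy^j$ for $1\le j\le2b$. It can be recovered from them in polynomial time while storing $O(b)$ field elements [18].
- A nonsingular $a\times a$ linear system whose entries are computable on demand can be solved, with high probability, in polynomial time while storing $O(a)$ field elements [23].

**Lemma 2.** *Let $n\le s\le n^2$. There are a randomized linear sketch of $n\times n$ $0/1$ matrices and a polynomial-time decoder, using $O(s\log^2n)$ bits in all, such that for each matrix $B$ the following holds with probability $1-O(n^{-2})$. The decoder either returns $B$ in compressed form or reports failure, and it does not report failure if $\tau(B)\le s$.*

*Proof.* Take $n^6\le|\mathbb F|\le2n^6$, and choose $x_1,\dots,x_n,z\in\mathbb F$ independently and uniformly. The sketch consists of

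$$
M_{ij}=\sum_{v,y}B_{vy}\,x_v^i\,y^j\quad(1\le i\le n,\ 1\le j\le 10s/i),
\qquad
\phi_v=\sum_yB_{vy}\,z^y\quad(v\in V).
$$

These are $O(s\log n)$ field elements.

The decoder keeps a forest on the rows, and stores the difference of the two rows on each forest edge. Let $R$ be the set of roots and $r(v)$ the root above $v$. Then $B_v=B_{r(v)}+\Delta_v$, where $\Delta_v$ is computable from the forest. Initially every row is a root.

In each round, put $a=|R|$ and $b=\min\{n,\lceil4s/a\rceil\}$, so that $2ab\le10s$. The round has three steps.

1. For each $j\le2b$, the power sums $\sigma_{rj}=\sum_yB_{ry}y^j$ of the roots satisfy

   $$\sum_{r\in R}\Big(\sum_{v:\,r(v)=r}x_v^i\Big)\sigma_{rj}=M_{ij}-\sum_{v,y}\Delta_{vy}x_v^iy^j\qquad(1\le i\le a). \tag{3}$$

   Solve this system. If $a=1$, then $b=n$. In that case recover the remaining root row from its power sums and stop.

2. Scan the roots in order, comparing each root $r$ with each earlier surviving root $r'$. Attempt $b$-sparse recovery from the values $\sigma_{rj}-\sigma_{r'j}$. Accept a $b$-sparse candidate $c$ if $\sum_yc_yz^y=\phi_r-\phi_{r'}$. On the first acceptance, attach $r$ to $r'$ and store $c$. If no candidate is accepted, $r$ survives.

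3. If more than $a/2$ roots survive, report failure.

Consider the ideal run, in which Step 1 finds the true power sums and Step 2 accepts exactly when the two rows differ in at most $b$ places. Its forests and candidates depend only on $B$. It has at most $1+\log_2n$ rounds.

For each of its forests, the determinant of (3) is a polynomial in $x_1,\dots,x_n$ of degree at most $n^2$. It is nonzero, because setting $x_v=0$ for $v\notin R$ leaves the Vandermonde matrix $(x_r^i)$. So it vanishes with probability at most $n^2/|\mathbb F|$. Each incorrect candidate is accepted with probability at most $n/|\mathbb F|$, and a round has at most $n^2$ candidates. The actual run thus agrees with the ideal run with probability $1-O(n^{-2})$.

Now suppose that $\tau(B)\le s$ and that $a'\ge2$ roots survive a round. Their pairwise distances exceed $b$, so $b<n$ and hence $b\ge4s/a$. Walking around a minimum spanning tree and taking shortcuts gives a closed tour of these roots of length at most $2s$. Thus $a'b\le2s$, and $a'\le a/2$. So the ideal run does not fail.

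Each round stores $O(ab)=O(s)$ field elements. Any entry of $B$ can be read from the final forest in polynomial time. $\square$

### 4.2 Distributed Global $k$-profile

We do not know the right sampling rate in advance, so we try all rates with the same budget.

> **Algorithm 1: $k$-PROF**
>
> **Input:** budget $s$ and number of passes $\ell$.
>
> **Scatter:** For each rate $q=1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$, draw a sample $S_q$. Each edge adds its contribution to the sketch of the corresponding matrix $B_q$.
>
> **Gather:** Sum the contributions.
>
> **Apply:** Run the decoder of Lemma 2. Keep the largest $q$ at which it succeeds. If $\ell=1$, return $X^{(1)}$ for each $H$.
>
> **Scatter:** If $\ell=2$, each edge uses $B_q$ to compute its coefficient in $X^{(2)}$, for each $H$.
>
> **Gather:** Sum these coefficients, add the constant terms, and return $X^{(2)}$ for each $H$.

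The sums in (1) are evaluated by enumerating $k$-sets, which takes polynomial time and $O(\log n)$ further bits.

*Proof of Theorem 1.* Let $F$ be the pattern with $d_F=\delta$, and let $f$ be its number of vertices. Our budget will be at least a large constant times $n\log^2n$. If $\delta=0$, Theorem 2 then gives $\tau(A)\le s$. Decoding succeeds at $q=1$, and the output is exact.

Suppose that $\delta>0$, and put

$$\mu=\left(\frac{32c_k}{\epsilon^2\delta}\right)^{1/(\ell+1)}\ge1 .$$

Let $q^*$ be the smallest rate that is at least $\min\{1,\mu/n\}$. Then $q^*\le2\min\{1,\mu/n\}$.

*Choice of budget.* Using an optimal tree for $A$ as a tree for $B_{q^*}$ shows that $\mathbb E\,\tau(B_{q^*})\le q^*\tau(A)$. By Theorem 2,

$$
\mathbb E\,\tau(B_{q^*})=O\big(n(1+\Lambda)\log^2n\big),
\qquad \Lambda=\min\{n,\mu\}\,\delta^{1/(f-1)}. \tag{4}
$$

In each setting, $\Lambda$ has a bound that does not involve $\delta$.

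- In (a), $\ell=2$ and $f=4$, so $\Lambda\le\mu\delta^{1/3}=O(\epsilon^{-2/3})$.
- In (b), $\ell=1$ and $f=4$, so $\Lambda\le n^{1/3}\mu^{2/3}\delta^{1/3}=O(n^{1/3}\epsilon^{-2/3})$.
- In (c), $\ell=1$ and $f=3$, so $\Lambda\le\mu\delta^{1/2}=O(1/\epsilon)$.

Let $s$ be eight times the resulting bound in (4). If this exceeds $n^2$, store the whole graph instead. By Markov's inequality and Lemma 2, with probability at least $7/8-o(1)$ the algorithm selects a rate $q\ge q^*$ and decodes $B_q$ correctly.

*Accuracy.* Fix $H$. If $d_H=0$ or $q=1$, the estimator is exact. Otherwise consider a fixed rate $q$ with $q^*\le q<1$. Then $q^*n\ge\mu$. By Lemma 1 and Chebyshev's inequality, the estimator for this rate violates (2) with probability at most

$$\frac{c_k}{\epsilon^2\delta\,(qn)^{\ell+1}}\le\frac1{32}\left(\frac{q^*}{q}\right)^2 .$$

These probabilities sum to at most $1/24$. Outside this event, *every* rate $q\ge q^*$ gives an accurate estimate, so it does not matter that the selected rate depends on the samples.

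One run therefore satisfies (2) for $H$ with probability more than $2/3$, for large $n$. Take the median of $O(\log n)$ independent runs for each $H$. The total space is $O(s\log^4n)$ bits. $\square$

For $k=3$, the degrees give a further improvement.

**Corollary 1.** *For $\epsilon\le1/2$, one pass and $\tilde O(n/\epsilon)$ bits suffice to estimate all four entries of the 3-profile of any graph with error at most $2\epsilon\min\{n_1,n_2\}$, with high probability.*

*Proof.* Store the degrees, and let $m$ be the number of edges. We have

$$\sum_in_i=\binom n3,\qquad n_1+2n_2+3n_3=m(n-2),\qquad n_2+3n_3=\sum_v\binom{\deg v}2 .$$

An estimate of either $n_1$ or $n_2$ thus determines all four entries with no larger error. Apply Theorem 1(c) and use the smaller of the two estimates. The count it estimates is at most $\frac{1+\epsilon}{1-\epsilon}\min\{n_1,n_2\}\le3\min\{n_1,n_2\}$, so (2) gives the claim. $\square$

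### 4.3 Local and Ego Profiles

Let $H$ be a $k$-vertex pattern with a distinguished root. Let $d_{H,v}$ be the number of induced copies in which $v$ plays the root, divided by $n^{k-1}$. These numbers form the local profile of $v$. Those whose root is adjacent to all other vertices form the $(k-1)$-profile of the ego graph of $v$.

**Corollary 2.** *With two passes, and with the space and the value of $\delta$ in either Theorem 1(b) or 1(c), all $d_{H,v}$ can be estimated simultaneously with error at most $\epsilon\sqrt{d_{H,v}\,\delta}$, with high probability.*

*Proof.* Apply (1) with $\ell=1$, and with $k-1$ in place of $k$, to the sets $Q$ for which $Q\cup\{v\}$ is a copy of $H$ rooted at $v$. A set of nonzero weight has at most one vertex $u$ outside $S$. The only pair in $Q\cup\{v\}$ that $B$ may not reveal is then $uv$. The estimator is therefore affine in row $v$ of $A$, and the second pass evaluates it with one counter for each pair $(H,v)$. The proof of Theorem 1 with $\ell=1$ now applies to each pair, and medians make the guarantee simultaneous. $\square$

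## 5. Lower Bounds

All three parts of Theorem 1 are optimal up to logarithmic factors.

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$ and large $n$, for insertion-only algorithms that succeed with probability $2/3$.*

- *(a) Achieving (2) with $\delta=d_{P_4}$ in $p$ passes takes $\Omega(\min\{n^2,n/\epsilon^{2/3}\}/p)$ bits.*
- *(b) Estimating $n_{P_4}$ within a factor $1\pm\epsilon$ in one pass takes $\Omega(\min\{n^2,n^{4/3}/\epsilon^{2/3}\}/\log n)$ bits.*
- *(c) Estimating $n_{P_3}$ or $n_{\bar P_3}$ within a factor $1\pm\epsilon$ in one pass takes $\Omega(\min\{n^2,n/\epsilon\}/\log n)$ bits.*
- *(d) Estimating any of these three counts within a factor $1\pm\epsilon$ in $p$ passes takes $\Omega(n/p)$ bits.*

In every reduction below, each pair of vertices is controlled by a fixed one of two players, Alice and Bob. Each player can complement their own pairs, so a bound for $P_3$ also holds for $\bar P_3$.

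### 5.1 One Pass

The idea for $P_4$ is that Alice can send a graph of degree about $n^{1/3}$ with only $O(n^2)$ induced paths. Bob can then make any one of her edges responsible for $\Omega(n^2)$ more, by attaching pendant vertices to its ends. Querying sets of edges gives the dependence on $\epsilon$.

*Proof of (b) and (c).* Let the pattern be $P_f$ with $f\in\{3,4\}$. By monotonicity we may assume $1/n\le\epsilon\le c$, where $c=10^{-5}$. Let $h$ be the largest power of two that is at most $c/\epsilon$. Let $D$ be the largest multiple of $h$ that is at most $(n^{f-3}h^2)^{1/(f-1)}$. Then $h\le D\le n/4$, and $nD$ has the order of the claimed bound without the logarithm.

**Alice's graph.** Alice has $\lfloor n/(4D)\rfloor$ disjoint blocks. Each is an arbitrary bipartite graph with $D$ vertices on each side. Her input thus has $L\ge nD/8$ bits.

**Bob's queries.** Bob has two further sets $K,K'$, each of $N=\lfloor n/4\rfloor\ge n/5$ vertices. A query consists of sets $U$ and $W$ of size at most $h$, on opposite sides of one block. Let $e(U,W)$ be the number of edges between them. Bob adds the edges described below. Write $\Phi(U,W)$ for the resulting number of induced copies of $P_f$, and put

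$$\partial\Phi=\Phi(U,W)-\Phi(U,\emptyset)-\Phi(\emptyset,W)+\Phi(\emptyset,\emptyset).$$

*For $f=4$,* Bob joins $K$ completely to $U$ and $K'$ completely to $W$. Then $\partial\Phi$ counts the copies that meet both $K$ and $K'$. No two vertices of $P_4$ have the same neighborhood, so a copy has at most one vertex in each of these sets. A vertex of $K$ and a vertex of $K'$ are nonadjacent and have no common neighbor, so they must be the ends of the path. Hence

$$\partial\Phi=N^2e(U,W).$$

Counting the copies with zero, one and two of Bob's vertices gives

$$\Phi\le4nD^3+2Nh(2D)^2+N^2h^2\le7n^2h^2,$$

since $D^3\le nh^2$ and $D^2\le nh$.

*For $f=3$,* we have $D=h$. Bob makes $K$ a clique and joins it completely to $U\cup W$. An induced wedge has at most one vertex in $K$. Each vertex of $K$ is the center of one wedge for each nonadjacent pair in $U\cup W$. It is an end of one wedge for each of Alice's edges that leaves $U\cup W$. Hence

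$$\partial\Phi=N\big(|U||W|-3e(U,W)\big),\qquad \Phi\le2nh^2+4Nh^2\le3nh^2 .$$

In both cases, four $(1\pm\epsilon)$-estimates of $\Phi$ determine $e(U,W)$ with error at most

$$28\epsilon h^2(n/N)^{f-2}\le700\epsilon h^2\le h/40 .$$

**Reconstruction.** Alice runs $O(\log n)$ independent copies of the algorithm on her edges and sends their memory states. By continuing these runs and taking medians, Bob can answer any fixed polynomial number of queries, all correctly with probability at least $2/3$.

Divide the $D\times D$ matrix of each block into $h\times h$ tiles. Let $Z$ be a tile and $\Gamma$ an $h\times h$ Hadamard matrix. Each row of $\Gamma$ is a difference of two indicator vectors. So each entry of $\Gamma Z\Gamma^{\mathsf T}$ is a signed sum of four values $e(U,W)$, and Bob knows it within $h/10$. Since $\Gamma/\sqrt h$ is orthogonal, he obtains a matrix $\hat Z$ with

$$\|\hat Z-Z\|_F^2\le h^{-2}\cdot h^2(h/10)^2=h^2/100 .$$

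Rounding $\hat Z$ makes at most $h^2/25$ errors. Bob thus recovers all but a $1/25$ fraction of Alice's input.

Fix the randomness so that this succeeds on at least $\frac23 2^L$ inputs. The inputs recovered from any one message lie in a Hamming ball of radius $L/25$, which has at most $2^{L/4}$ points. The message therefore has $\Omega(L)$ bits, and one memory state has $\Omega(nD/\log n)$ bits. $\square$

### 5.2 Several Passes

We use standard reductions from set disjointness, which needs $\Omega(L)$ bits of randomized communication on a universe of size $L$ [12].

*Proof of (a).* Use $\lfloor n/(6D)\rfloor$ blocks, for a value $D\le n/6$ chosen below, and leave the other vertices isolated. Each block has vertices $a_i,b_i,c_i$ for $i\le D$, and fixed edges $b_jc_j$. Alice chooses the edges $a_ib_j$ and Bob chooses the edges $a_ic_j$. There is a triangle exactly when they choose a common index $(i,j)$ in some block. This is disjointness on $\Omega(nD)$ elements.

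Let $H$ be a triangle together with $k-3$ isolated vertices. If there is no triangle, then $d_H=0$ and (2) forces $X_H=0$. Otherwise $d_H\ge\gamma n^{-3}$ for a constant $\gamma=\gamma(k)>0$. Every $P_4$ lies within a block, so $d_{P_4}\le14D^3/n^3$. Choose

$$D=\min\Big\{\lfloor n/6\rfloor,\ \big\lfloor(\gamma/(15\epsilon^2))^{1/3}\big\rfloor\Big\},$$

which is at least $1$ for small $\epsilon_0$. When there is a triangle, $\epsilon^2d_{P_4}<d_H$, so (2) forces $X_H>0$. The algorithm thus decides disjointness and needs $\Omega(nD/p)$ bits. $\square$

*Proof of (d).* Take $\lfloor n/f\rfloor$ disjoint potential copies of $P_f$. Alice decides whether to insert the first edge of each, and Bob decides on the last. The middle edge, if any, is always present. The count is nonzero exactly when their choices intersect. $\square$

## 6. Conclusions

Together with the detection bound of [21], our results determine the one-pass space needed to approximate each entry of every $k$-profile, up to logarithmic factors. They also show that the density of induced $P_4$'s controls how accurately the whole profile can be sketched in near-linear space.

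Several questions remain. Our running times are polynomial but far from linear, and we have not implemented the algorithms. It would be useful to know whether induced $P_4$'s can be approximately counted in near-linear time. With several passes, the factor $\epsilon^{-2/3}$ is optimal for the whole profile, but we do not know whether it is needed for $P_3$ or $P_4$ alone. Finally, Corollary 2 gives relative error only where the local density is at least $\delta$. The cost of relative error at every vertex is open.

## Appendix A. Proof of Theorem 2

Complementing the graph changes the distance between two rows by at most $2$, and so changes $\tau(A)$ by at most $2n$. We may therefore assume $F=P_f$ with $f\in\{3,4\}$, and also $n\ge2$. Put

$$D=\max\{1,(n_F/n)^{1/(f-1)}\},\qquad\text{so that}\qquad nD=\max\{n,\ n^2d_F^{1/(f-1)}\}.$$

We must show that $\tau(A)=O(nD\log^2n)$.

The *trace* of a vertex $x$ on a set $Y$ is $N(x)\cap Y$. For disjoint sets $X,Y$, an induced copy of $F$ in $G[X\cup Y]$ is *crossing* if it meets both sets. We use one published result.

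**Proposition 1** (Seinsche [20]). *A graph with at least two vertices and no induced $P_4$ has a partition into two nonempty parts with either all edges or no edges between them.*

The next lemma allows any number of copies of $F$ inside $X$ and inside $Y$. This freedom is what yields the sharp exponent.

**Lemma 3.** *If there is no crossing copy of $F$, then the vertices of $X$ have at most $2|Y|+1$ distinct traces on $Y$.*

*Proof.* A crossing $P_4$ has an edge between $X$ and $Y$, and this edge lies in an induced $P_3$. So in either case there is no crossing $P_4$.

*Removing the remaining paths.* Suppose that $a\,b\,c\,d$ is an induced path in $G[X\cup Y]$. It lies on one side. We claim that every vertex $v$ on the other side is adjacent to both or neither of $b,c$. If not, assume by symmetry that $v$ is adjacent to $b$ and not to $c$.

- If $v$ is not adjacent to $d$, then $v\,b\,c\,d$ is an induced path.
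- If $v$ is adjacent to $d$ but not to $a$, then $a\,b\,v\,d$ is an induced path.
- If $v$ is adjacent to both $d$ and $a$, then $a\,v\,d\,c$ is an induced path.

Each of these paths is crossing, which proves the claim.

Thus $b$ and $c$ have the same neighbors on the other side, and deleting $b$ does not change the number of traces. Deletion creates no crossing path and does not enlarge $Y$. Repeating this step, we may assume that $G[X\cup Y]$ has no induced $P_4$.

*Counting traces.* If $Y$ is empty, there is at most one trace. Otherwise call a trace *proper* if it is neither $\emptyset$ nor $Y$. We show by induction on $|X\cup Y|$ that there are at most $2|Y|-2$ proper traces. This is clear for a single vertex.

Take the partition from Proposition 1, with parts $X_1\cup Y_1$ and $X_2\cup Y_2$. If, say, $Y_2=\emptyset$, then $X_2$ contributes no proper trace, and induction applies to $X_1\cup Y_1$.

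Otherwise both $Y_1$ and $Y_2$ are nonempty. All vertices of $X_1$ have the same trace on $Y_2$, which is $\emptyset$ or $Y_2$. Of the two improper traces on $Y_1$, one therefore extends to an improper trace on $Y$. So $X_1$ contributes at most $(2|Y_1|-2)+1$ proper traces. Likewise $X_2$ contributes at most $2|Y_2|-1$, and the total is at most $2|Y|-2$. $\square$

Call a set of vertices *$r$-separated* if their rows in $A$ have pairwise Hamming distance at least $r$.

**Lemma 4.** *For $1\le r\le n$, every $r$-separated set $Z$ satisfies $|Z|\le216\,nD\ln n/r$.*

*Proof.* Put $\rho=3\ln n/r$ and $\alpha=1/D$. If $\rho\ge\alpha$, then $|Z|\le n\le\rho nD$ and we are done.

Otherwise $\rho<\alpha\le1$. Choose independent random subsets $Y$ and $X'$ of $V$, keeping each vertex with probability $\rho$ and $\alpha$ respectively. Let $\mathcal E$ be the event that the vertices of $Z$ have distinct traces on $Y$. It fails with probability at most $\binom n2e^{-\rho r}\le1/2$.

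Let $C$ count the induced copies of $F$ that lie in $X'\cup Y$ and meet $Y$. Since $n_F\,\alpha^{f-1}\le n$,

$$\mathbb E\,C\le n_F\cdot f\rho\,(2\alpha)^{f-1}\le32\rho n .$$

Put $X=(Z\cap X')\setminus Y$. Delete from $X$ one vertex of each crossing copy, which removes at most $C$ vertices. Lemma 3 applies to what remains. On $\mathcal E$ the remaining vertices have distinct traces, so there are at most $2|Y|+1$ of them. Hence

$$\mathbf 1_{\mathcal E}\,|Z\cap X'|\le|Y|+C+(2|Y|+1).$$

The event $\mathcal E$ is independent of $X'$, and $\rho n\ge1$. Taking expectations gives

$$\tfrac12\alpha|Z|\le3\rho n+32\rho n+1\le36\rho n .$$

Thus $|Z|\le72\rho nD$, as claimed. $\square$

*Proof of Theorem 2.* Let $J=\lfloor\log_2n\rfloor$, and let $Z_{J+1}$ consist of one vertex. For $j=J,\dots,0$, extend $Z_{j+1}$ to a maximal $2^j$-separated set $Z_j$.

Every row is at distance less than $2^{j+1}$ from a row of $Z_{j+1}$. For $j<J$ this follows from maximality, and for $j=J$ it holds because $n<2^{J+1}$. Join each vertex of $Z_j\setminus Z_{j+1}$ to such a vertex. Join each vertex outside $Z_0$ to a vertex of $Z_0$ with an identical row. The result is a spanning tree, and Lemma 4 bounds its weight by

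$$\sum_{j=0}^J2^{j+1}|Z_j|\le432\,(J+1)\,nD\ln n=O(nD\log^2n).\qquad\square$$
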